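\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionA}{Assumption 2A}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dbar}[1]{\bar{\bar{#1}}}

\title{Bounds on Diagnostic Test Performance with an Imperfect Reference: Short Proofs of Uniform Integrability and Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A new diagnostic test is usually judged against a reference test that itself makes mistakes. \citet{obradovic2024} derives sharp bounds on sensitivity and specificity in this setting. His theorem shows that the moment functions describing the bounds have positive variance and satisfy a uniform integrability condition, provided that each of the four joint test outcomes has probability at least $\varepsilon>0$. This note proves the theorem in a few lines from one inequality, and in a stronger form: every variance is at least $\varepsilon/2$, and every standardized moment function is at most $\varepsilon^{-1/2}$ in absolute value. The note also rederives the sharp bounds for binary tests, assuming an informative reference of known performance and prevalence strictly between zero and one. One computation covers both unrestricted dependence and tests that have a tendency to wrongly agree.
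\end{abstract}

\noindent KEYWORDS: Imperfect reference test, uniform integrability, moment inequalities, Fr\'echet bounds

\medskip
\noindent JEL classification codes: C12, C14, I10

\section{Introduction}

Diagnostic tests are rarely compared with the truth. A performance study records the results of a new test, called the index test, and of an established reference test. When the two disagree, the data do not say which one erred. Many values of the index test's sensitivity and specificity may then fit the data, even if the error rates of the reference are known.

\citet{obradovic2024} determines the set of these values in his Propositions 1 and 2, and describes it by moment inequalities. His Theorem 1, the only theorem of that paper, verifies the conditions under which the method of \citet{rsw2014} gives uniformly valid confidence sets. It assumes that every pair of test results has probability at least $\varepsilon>0$. It concludes that each moment function has positive variance and is uniformly square integrable after standardization.

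The original proof of the theorem has three stages. Six correlations are maximized over the family of distributions. The variance of each moment function is then minimized over the parameter. Lastly, the moment functions are bounded from above by a compactness argument.

I show that all three stages can be dropped. A variance is a weighted sum of squared deviations from the mean, and here all weights are at least $\varepsilon$. No deviation can therefore exceed $\varepsilon^{-1/2}$ standard deviations. It remains only to see that the moment functions are not constant, which is visible from their formulas. The argument covers all four moment vectors of the original theorem and uses no auxiliary result.

The identified set is the central finding of \citet{obradovic2024}, so I also give a short proof of his Propositions 1 and 2 under their original assumptions. The proof tracks one number: the probability that the index test is right while the reference is wrong. Sensitivity and specificity are both increasing affine functions of it, and its range is a sum of two intervals.

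\subsection{Related Literature}

The model, the bounds, the moment functions and the qualitative statement of Theorem \ref{thm} are taken from \citet{obradovic2024}. His is the only earlier proof of the theorem that I know. \citet{oz2026} build on the identified set, but use a finite-sample multinomial test for their own inference problem. The fact that an outcome of probability at least $\varepsilon$ lies within $\varepsilon^{-1/2}$ standard deviations of the mean is a form of Chebyshev's inequality, which \citet{samuelson1968} sharpens for equally likely outcomes. My contribution is to observe that this fact, together with non-constancy, is all that the theorem requires.

On the identification side, \citet{thibodeau1981} and \citet{emerson2018} bound sensitivity and specificity separately. \citet[Lemma 2.3]{mattner2010} find the exact joint range of prevalence and the operating characteristics of two tests. The set in Proposition \ref{prop1} is a section of that range. \citet{obradovic2024} establishes sharpness through the ranks of two linear systems and a case analysis of their boundary solutions. He also indicates derivations from \citet{cross2002}, from \citet[Theorem 3.10]{joe1997}, and from Artstein's inequalities.

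Like his, my identification argument conditions on the reference result. It rests on the classical fact behind the bounds of \citet{frechet1951}, that a $2\times2$ table with given margins has one free entry. The simplification is more modest here and lies in the choice of that entry. It delivers validity and sharpness at once, for both parameters and all dependence assumptions, without a case analysis or a general theorem.

Section \ref{sec:id} sets up the model and states the bounds. Section \ref{sec:inf} lists the moment functions and states the theorem. Section \ref{sec:end} closes the discussion. The two proofs, which are independent of each other, are in Appendix \ref{app}.

\section{Identification}\label{sec:id}

Write $t,r,y\in\{0,1\}$ for the index test result, the reference test result and the health status, with $1$ meaning positive or ill. Only $(t,r)$ is observed. For $j=0,1$ let
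\[
\theta_j=P(t=j\mid y=j),\qquad s_j=P(r=j\mid y=j).
\]
Thus $\theta_1,s_1$ are the sensitivities of the two tests and $\theta_0,s_0$ are their specificities. Throughout, $x^+=\max(x,0)$.

\subsection{Assumptions}

The following conditions are those of \citet{obradovic2024}.

\begin{assumption}[Random Sampling]\label{a1}
The observations $W_i=(t_i,r_i)$, $i=1,\dots,n$, are independent draws from $P(t,r)$.
\end{assumption}

\begin{assumption}[Reference Performance]\label{a2}
The pair $(s_1,s_0)$ is known, and $s_1+s_0>1$.
\end{assumption}

\begin{assumption}[Bounded Prevalence]\label{a3}
Both health statuses have positive probability.
\end{assumption}

Let $\pi_j=P(y=j)$. Solving $P(r=1)=s_1\pi_1+(1-s_0)(1-\pi_1)$ gives
\[
\pi_1=\frac{P(r=1)-1+s_0}{s_1+s_0-1},\qquad \pi_0=1-\pi_1.
\]
The following probabilities are therefore identified for $k=0,1$:
\begin{align*}
a_k&=P(r=k,\,t=k), & c_k&=P(r=k,\,y=k)=s_k\pi_k,\\
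d_k&=P(r=k,\,t\neq k), & e_k&=P(r=k,\,y\neq k)=(1-s_{1-k})\pi_{1-k}.
\end{align*}
The letters stand for agreement, disagreement, a correct reference and an erroneous reference. Note that $a_k+d_k=c_k+e_k=P(r=k)$.

A distribution of $(t,r,y)$ fits the data and the assumptions exactly when it reproduces these eight numbers. Call such a distribution \emph{admissible}. The sharp identified set consists of the pairs $(\theta_1,\theta_0)$ generated by admissible distributions.

\subsection{Identified Set for \texorpdfstring{$(\theta_1,\theta_0)$}{Sensitivity and Specificity}}

The idea is to count correct diagnoses of status $j$ in terms of $z=P(t=y\neq r)$. The count gives $\pi_j\theta_j=a_j-e_j+z$, with the same $z$ for $j=0$ and $j=1$. Hence only the range of $z$ has to be found.

\begin{proposition}[\citealp{obradovic2024}, Proposition 1]\label{prop1}
Under Assumptions \ref{a1}--\ref{a3}, the sharp bounds on $\theta_j$, $j=0,1$, are $[\theta_j^L,\theta_j^U]$, where
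\[
\theta_j^L=\frac{(a_j-e_j)^++(e_{1-j}-a_{1-j})^+}{\pi_j},\qquad
\theta_j^U=\frac{\min(a_j,c_j)+\min(d_{1-j},e_{1-j})}{\pi_j}.
\]
For either $j$, the sharp joint identified set is the part of the line
\begin{equation}\label{line}
\pi_1\theta_1+\pi_0(1-\theta_0)=P(t=1)
\end{equation}
on which $\theta_j\in[\theta_j^L,\theta_j^U]$.
\end{proposition}

\subsection{Misclassification Assumptions}

Two tests that use the same kind of specimen may be expected to fail together. \citet{obradovic2024} expresses this as follows.

\begin{definition}
The tests have a \emph{tendency to wrongly agree} for $y=j$ if
\[
P(t\neq j,\,r\neq j,\,y=j)\ \geq\ P(t=j,\,r\neq j,\,y=j).
\]
\end{definition}

The original definition divides both sides by $P(r\neq j,\,y=j)$. The form above also covers the case in which that probability is zero, where it imposes nothing.

\begin{proposition}[\citealp{obradovic2024}, Proposition 2]\label{prop2}
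Let Assumptions \ref{a1}--\ref{a3} hold. If the tendency to wrongly agree is known to hold for $y=j$, and nothing is assumed for $y=1-j$, the sharp bounds on $\theta_j$ are $[\theta_j^L,\bar\theta_j^U]$, where
\[
\bar\theta_j^U=\frac{\min(a_j,c_j)+\min(d_{1-j},e_{1-j}/2)}{\pi_j}.
\]
If it is known to hold for both statuses, the sharp bounds on $\theta_j$, $j=0,1$, are $[\theta_j^L,\dbar\theta_j^U]$, where
\[
\dbar\theta_j^U=\frac{\min(a_j-e_j/2,\,c_j)+\min(d_{1-j},e_{1-j}/2)}{\pi_j}.
\]
In each case the sharp joint identified set is the part of the line \eqref{line} on which $\theta_j$ lies within its bounds.
\end{proposition}

\begin{remark}\label{rem:refute}
The tendency can be refuted by the data. By \eqref{interval} below and $e_k-a_k\leq d_k$, an admissible distribution with the tendency for $y=j$ exists if and only if $e_{1-j}\leq 2a_{1-j}$. This is automatic under the hypotheses of Proposition \ref{prop2}, but it must be checked when $(s_1,s_0)$ is only a candidate value.
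\end{remark}

\subsection{Imperfect Knowledge of the Reference Test}

Assumption \ref{a2} may be weakened.

\begin{assumptionA}
The pair $(s_1,s_0)$ belongs to a known compact set $\mathcal S\subset[0,1]^2$, on which $s_1+s_0>1$.
\end{assumptionA}

The sharp identified set is then, by definition, the union of the sharp sets over $(s_1,s_0)\in\mathcal S$. A candidate value contributes nothing if it gives $\pi_1\notin(0,1)$, or if it fails the condition of Remark \ref{rem:refute} for a maintained tendency.

\section{Inference}\label{sec:inf}

Let $\theta=(\theta_1,\theta_0,s_1,s_0)$, and let $\mathbf\Theta(P)\subseteq[0,1]^2\times\mathcal S$ be its identified set when the data have distribution $P$. This inclusion is the only property of $\mathbf\Theta(P)$ needed below. Define
\[
\rho_1=\frac{r-1+s_0}{s_1+s_0-1},\qquad \rho_0=1-\rho_1.
\]
These have means $\pi_1$ and $\pi_0$, and they do not depend on $t$.

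\citet{obradovic2024} encodes the bounds in four vectors of moment functions. In each, the first six components give inequalities and the seventh gives the equality \eqref{line}. The vector $m$ is used without dependence restrictions, and $\bar m^0$ is used under the tendency to wrongly agree for $y=0$:
\begin{equation}\label{moments}
m=\begin{pmatrix}
(s_1-\theta_1)\rho_1-(1-t)r\\
(1-s_1-\theta_1)\rho_1-(1-t)(1-r)\\
(1-\theta_1)\rho_1-(1-t)\\
\theta_1\rho_1-t\\
(\theta_1-s_1)\rho_1-t(1-r)\\
(\theta_1-1+s_1)\rho_1-tr\\
(\theta_0-1)\rho_0-\theta_1\rho_1+t
\end{pmatrix},\quad
\bar m^0=\begin{pmatrix}
(s_0-\theta_0)\rho_0-t(1-r)\\
(1-s_0-\theta_0)\rho_0-tr\\
(1-\theta_0)\rho_0-t\\
\theta_0\rho_0-(1-t)\\
(\theta_0-s_0)\rho_0-(1-t)r\\
(\theta_0-\frac{1-s_0}{2})\rho_0-(1-t)(1-r)\\
(\theta_0-1)\rho_0-\theta_1\rho_1+t
\end{pmatrix}.
\end{equation}
The other two vectors differ from $m$ by terms free of $t$. For the tendency at $y=1$, the vector $\bar m^1$ is obtained by adding $\frac{1-s_1}{2}\rho_1$ to the sixth component of $m$. For the tendency at both statuses, $\dbar m$ is obtained by adding $\frac12(r-s_1\rho_1)$ to the fourth and sixth components of $\bar m^1$.

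Uniformity is sought over a family $\mathbf P$ of data distributions with the following property, which is Assumption 5 of the original paper.

\begin{assumption}\label{a4}
For some $\varepsilon>0$, every $P\in\mathbf P$ gives probability at least $\varepsilon$ to each of the four values of $(t,r)$.
\end{assumption}

\begin{theorem}\label{thm}
Let Assumptions \ref{a1}, 2A, \ref{a3} and \ref{a4} hold, and let $f$ be any component of $m$, $\bar m^0$, $\bar m^1$ or $\dbar m$. Write $\mu=E_P f(W_i,\theta)$ and $\sigma^2=\Var_P f(W_i,\theta)$. For all $P\in\mathbf P$ and $\theta\in[0,1]^2\times\mathcal S$:
\begin{enumerate}
\item $\sigma^2\geq\varepsilon/2>0$;
\item $|f(w,\theta)-\mu|/\sigma\leq\varepsilon^{-1/2}$ for every $w\in\{0,1\}^2$.
\end{enumerate}
Consequently, for every $\lambda\geq\varepsilon^{-1/2}$,
\begin{equation}\label{ui}
\sup_{P\in\mathbf P}\ \sup_{\theta\in[0,1]^2\times\mathcal S}
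E_P\left[\left(\frac{f(W_i,\theta)-\mu}{\sigma}\right)^2
\mathbf 1\left\{\left|\frac{f(W_i,\theta)-\mu}{\sigma}\right|>\lambda\right\}\right]=0.
\end{equation}
\end{theorem}

Theorem 1 of \citet{obradovic2024} asserts that $\sigma^2>0$, and that the left side of \eqref{ui}, with $\theta$ restricted to $\mathbf\Theta(P)$, tends to zero as $\lambda\to\infty$. Both assertions are contained in Theorem \ref{thm}.\footnote{The original statement prints the variance as the divisor, where the standard deviation is evidently intended. The literal version follows too, since parts 1 and 2 give $|f-\mu|/\sigma^2\leq\sqrt2/\varepsilon$.}

\begin{remark}
The proof uses only Assumption \ref{a4} and the condition $s_1+s_0\neq1$, which is needed to define $\rho_1$. In particular, $\mathcal S$ need not be compact. It may approach the line $s_1+s_0=1$, near which the moment functions are unbounded.
\end{remark}

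\begin{remark}
The constant $\varepsilon/2$ cannot be improved in general. At $s_1=s_0=1$ and $\theta_1=1/2$, the sixth component of $m$ is $r(\frac12-t)$. If each outcome with $r=1$ has probability $\varepsilon$, and each outcome with $r=0$ has probability $\frac12-\varepsilon$, its variance is exactly $\varepsilon/2$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

When all outcome probabilities are at least $\varepsilon$, the uniform integrability condition follows from the definition of the variance. The form of a moment function matters only in showing that it is not constant. The same check is therefore enough for any new moment inequality that a researcher adds to this model, and for tests with finitely many results under the same lower bound on outcome probabilities.

\begin{appendices}
\section{Proofs}\label{app}
\renewcommand\theequation{\thesection.\arabic{equation}}
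\setcounter{equation}{0}

\begin{proof}[Proof of Propositions \ref{prop1} and \ref{prop2}]
Let $z_k=P(r=k,\,t=y\neq k)$. The known margins force the probabilities on the event $\{r=k\}$ to be
\[
\begin{array}{c|cc|c}
 & y=k & y\neq k & \text{total}\\ \hline
t=k & a_k-e_k+z_k & e_k-z_k & a_k\\
t\neq k & d_k-z_k & z_k & d_k\\ \hline
\text{total} & c_k & e_k &
\end{array}
\]
Conversely, any $(z_0,z_1)$ gives two tables with the required margins. They form an admissible distribution exactly when their entries are nonnegative.

The tendency to wrongly agree for $y=1-k$ says that $e_k-z_k\geq z_k$. Put $b_k=e_k/2$ if this tendency is maintained, and $b_k=e_k$ otherwise. The distributions allowed by the model then correspond exactly to the pairs $(z_0,z_1)$ with
\begin{equation}\label{interval}
(e_k-a_k)^+\ \leq\ z_k\ \leq\ \min(d_k,b_k),\qquad k=0,1.
\end{equation}
Both intervals are nonempty, because the population distribution is allowed.

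The event $\{t=y=j\}$ consists of the upper left cell of table $j$ and the lower right cell of table $1-j$. Hence
\[
\pi_j\theta_j=(a_j-e_j+z_j)+z_{1-j}.
\]
As $(z_0,z_1)$ runs over the rectangle \eqref{interval}, this sum takes exactly the values from
\[
(a_j-e_j)^++(e_{1-j}-a_{1-j})^+
\quad\text{to}\quad
\min(c_j,\,a_j-e_j+b_j)+\min(d_{1-j},b_{1-j}),
\]
where the upper endpoint uses $a_j-e_j+d_j=c_j$. Substituting $b_0,b_1$ and dividing by $\pi_j$ gives all the stated bounds. Finally, \eqref{line} is the law of total probability. Since $\pi_0,\pi_1>0$, it determines $\theta_{1-j}$ from $\theta_j$, which gives the joint sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix $P$ and $\theta$, and write $f(t,r)$ for $f((t,r),\theta)$. By Assumption \ref{a4},
\begin{equation}\label{key}
\sigma^2=\sum_{w\in\{0,1\}^2}P(w)\,\big(f(w)-\mu\big)^2\ \geq\ \varepsilon\sum_{w\in\{0,1\}^2}\big(f(w)-\mu\big)^2.
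\end{equation}

In each row of \eqref{moments}, $t$ appears only in the last term. Up to sign, that term is $t$ or $1-t$, multiplied by one of $1$, $r$ and $1-r$. The terms added to form $\bar m^1$ and $\dbar m$ do not involve $t$. Choosing $r=k$ so that the multiplier equals $1$, we get $|f(1,k)-f(0,k)|=1$.

Keep only the terms $w=(1,k)$ and $w=(0,k)$ on the right of \eqref{key}. Since $u^2+v^2\geq(u-v)^2/2$, this gives $\sigma^2\geq\varepsilon/2$, which is part 1.

Keep instead any single term. This gives $\sigma^2\geq\varepsilon\,(f(w)-\mu)^2$, which is part 2. For $\lambda\geq\varepsilon^{-1/2}$ the indicator in \eqref{ui} is therefore identically zero, for every $P$ and $\theta$.
\end{proof}

\end{appendices}
\end{document}
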